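# A Residue Class Bound for Ranking in Max-Ordering Network Flows and Totally Unimodular Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ranking approach of Hamacher and Hüsselmann minimizes the maximum of $Q$ linear objectives by listing the solutions whose weighted-sum value does not exceed the optimum. For integer flows the number $K$ of these solutions can grow with the capacities, whatever weights are used.

We show that, for bounded totally unimodular systems with integer data, $K$ can be replaced by the number $K_R$ of residue classes modulo $R$ which these solutions occupy. The bound holds for the best weights, which need not be known. For a modulus $R$ polynomial in the number of variables, a deterministic algorithm takes time $K_R\cdot\mathrm{poly}(L)$, where $L$ is the input length. For network flows and $R=2^t$, a randomized algorithm takes time $K_R^{1+O(\log\log\log K_R/t)}\,\mathrm{poly}(L+R)$. For flows, time polynomial in $K_2$ and $L$ is possible if and only if integer programming can be done in single exponential time.

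## 1 Introduction

When a flow has to be chosen before it is known which of several cost scenarios will occur, a cautious planner minimizes the largest scenario cost. The supplies and capacities of such a model are often large numbers. This paper shows how to keep their size out of the enumeration needed for an exact solution.

Let $A$ be a totally unimodular matrix whose columns are indexed by a set $E$ of $m$ elements. Let $b$, $l$, $u$ and $w^1,\dots,w^Q$ be integer vectors, and assume that

$$X:=\{x\in\mathbb Z^E: Ax=b,\ l\le x\le u\}$$

is not empty. The **max-ordering (MO) problem** asks for a solution attaining

$$g^*:=\min_{x\in X}g(x),\qquad g(x):=\max_{q=1,\dots,Q}w^q\cdot x. \tag{1.1}$$

If $A$ is the incidence matrix of a directed graph, (1.1) is the **MO network flow (MONF) problem**. The number $Q$ is part of the input, and $L$ denotes the binary encoding length of the input.

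A *multiplier* is a vector $\lambda\ge0$ with $\sum_q\lambda_q=1$. It defines the linear function $h_\lambda(x):=\sum_q\lambda_q\,w^q\cdot x\le g(x)$. Hamacher and Hüsselmann (1993) list the solutions $x_1,x_2,\dots$ by increasing value of $h_\lambda$. Their main theorem (Theorem 3.3) says that an optimum has been found as soon as $\min_{i<j}g(x_i)\le h_\lambda(x_j)$. The effort is therefore governed by

$$S(\lambda):=\{x\in X:h_\lambda(x)\le g^*\},\qquad K(\lambda):=|S(\lambda)|. \tag{1.2}$$

Indeed, $x_1,\dots,x_{j-1}$ belong to $S(\lambda)$, and they include all of its elements except possibly ties with $h_\lambda(x)=g^*$.

For an integer $R\ge2$, two vectors lie in the same *residue class* if they are congruent modulo $R$ in every component. We put

$$K_R(\lambda):=\text{number of residue classes modulo $R$ which meet }S(\lambda),\qquad K_R^*:=\min_\lambda K_R(\lambda).$$

Then $1\le K_R^*\le K(\lambda)$ for every $\lambda$, and $K_R^*\le R^m$ for all capacities.

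**Example 1.1:** *An MONF problem without a good multiplier*

The network consists of two disjoint directed triangles with flow values $\xi,\eta\in\{0,\dots,U\}$, where $U\ge1$, and of $\nu$ parallel arcs which together carry one unit. Choose costs with $w^1\cdot x=2\xi-2\eta+1$ and $w^2=-w^1$. Then $g^*=1$.

For every $\lambda$ we have $h_\lambda\le0$ on all flows with $\xi<\eta$ or on all flows with $\xi\ge\eta$. Ranking therefore lists at least $\nu U(U+1)/2$ flows. Branch and bound on single variables with linear programming bounds needs more than $U$ leaves, since a box containing two flows with different values of $\xi=\eta$ also contains a fractional flow with $g=0$. In contrast, $K_R^*\le\nu R^2$ for every $U$.

We prove the following results. None of the algorithms is given a multiplier.

1. Problem (1.1) can be solved deterministically in time $K_R^*\cdot\mathrm{poly}(L)$ for a modulus $R=m^{O(1)}$ (Theorem 4.2).
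2. For every $R=2^t$ with $t\ge1$, MONF reduces to at most $(K_R^*)^{1+10/t}$ integer programs, each with at most $\log(2K_R^*)/t$ variables (Theorem 5.4). For fixed $\varepsilon>0$ this gives randomized time $(K_R^*)^{1+\varepsilon}\mathrm{poly}(L)$ with $R$ polylogarithmic in $m$. For $R=2$ it gives randomized time $(K_2^*)^{O(\log\log\log K_2^*)}\mathrm{poly}(L)$ (Corollary 5.5).
3. MONF can be solved in time polynomial in $K_2^*$ and $L$ if and only if integer programs in $d$ variables can be solved in time $2^{O(d)}$ times a polynomial (Theorem 2.3 and Corollary 5.5).

Logarithms are to base 2. Iterated logarithms inside $O(\cdot)$ are read as being at least 1.

Later work on ranking flows has lowered the cost of one step. Hamacher (1995) and Sedeño-Noda and Espino-Martín (2013) need time $O(m(m+n\log n))$ per flow in a network with $n$ nodes, and Könen et al. (2022) need $O(mn+n^2\log n)$. The number of steps is the same in all these methods. For binary programs, Dey et al. (2023) and Borst et al. (2023) bound the size of a branch and bound tree by counting the points of a set like $S(\lambda)$. Our Lemma 3.1 and Theorem 3.4 follow their argument. Pseudopolynomial methods, surveyed by Aissi et al. (2009), need small costs and fixed $Q$, and are not comparable with ours.

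The integer programming algorithms of Lenstra (1983), Kannan (1987) and Reis and Rothvoss (2023) cope with large capacities, but their bounds are exponential in the dimension of $X$. The same is true of the method of Dadush et al. (2023), which also works with residue classes. We use such algorithms as subroutines in low dimension. Branching in a thin direction is Lenstra's idea, and taking midpoints of points of equal parity is classical (see Bell (1977)).

Our gain concerns general integer variables. If $X\subseteq\{0,1\}^E$, then $K_R(\lambda)=K(\lambda)$, and we obtain nothing beyond branch and bound. Our polynomial factors are also larger than those of the ranking procedures above.

Section 2 relates $K_R$ to the capacities and to integer programming. Section 3 replaces the ranking of solutions by a ranking of boxes. Sections 4 and 5 give two rules for splitting boxes and prove the main results.

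## 2 Complexity and Relation to Integer Programming

We use two standard consequences of total unimodularity (see Schrijver (1986) and Tutte (1956)).

- A polytope $\{x:Ax=b',\ l'\le x\le u'\}$ with integer data has integer vertices.
- Every integer vector $z$ with $Az=0$ is a positive integer combination of at most $m$ vectors $C\in\{0,\pm1\}^E$ with $AC=0$ whose nonzero entries have the same signs as the corresponding entries of $z$.

For $N\subseteq E$ let

$$Z(N):=\{z\in\mathbb Z^E:Az=0,\ z_e=0\text{ for }e\notin N\},$$

and let $d(N)$ be the rank of this lattice. In a network, $d(N)$ is the cyclomatic number of the arc set $N$.

The *integer feasibility problem* is to find an integer solution of a rational system of linear inequalities, or to report that there is none.

**Theorem 2.1** (Kannan (1987); Reis and Rothvoss (2023)):

*There is a positive integer $\alpha$ such that, up to a factor polynomial in the encoding length, the integer feasibility problem in $d$ variables can be solved*

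a) *deterministically in time $(d+1)^{\alpha d}$,*

b) *by a randomized algorithm with error probability at most $1/3$ in time $(\log(2d+2))^{\alpha d}$.*

The next lemma shows that $K_R(\lambda)$ is at most the number of elements of $S(\lambda)$ which remain when the capacities are cut down around a best solution.

**Lemma 2.2:**

*Let $x_1$ minimize $h_\lambda$ over $X$. Every residue class modulo $R$ which meets $S(\lambda)$ contains some $x'\in S(\lambda)$ with $\|x'-x_1\|_\infty\le m(R-1)$.*

**Proof:**

For $x\in S(\lambda)$ write $x-x_1=\sum_j\mu_jC_j$ as above. Since $x_1+C_j\in X$, we have $h_\lambda(C_j)\ge0$. The vector $x':=x_1+\sum_j(\mu_j\bmod R)\,C_j$ lies componentwise between $x_1$ and $x$, so it belongs to $X$. It is congruent to $x$, satisfies $h_\lambda(x')\le h_\lambda(x)$, and has the required distance from $x_1$. □

There is a limit to what can be expected for a constant modulus.

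**Theorem 2.3:**

*Suppose that, for some fixed $R\ge2$, MONF can be solved in time polynomial in $K_R^*$ and $L$. Then the integer feasibility problem in $d$ variables can be solved in time $2^{O(d)}$ times a polynomial.*

**Proof:**

Consider a system $a^q\cdot\xi\le c_q$, $q=1,\dots,Q$, with integer data. If it has an integer solution, it has one of polynomial encoding length (Schrijver (1986), Section 17.1). After a translation we may therefore assume $\xi\in[0,M]^d$, where $\log M$ is polynomial.

Take $d+1$ disjoint directed triangles. The first $d$ carry flows $\xi_i\in[0,M]$, and the last carries exactly one unit. Choose the costs such that the $q$-th objective equals $a^q\cdot\xi-c_q$. The system is solvable if and only if $g^*\le0$, and in that case an optimal flow gives a solution. Finally, $K_R^*\le R^d$. □

The ties in (1.2) have to be counted unless P = NP. To see this, write the partition problem as an MONF problem with $w^2=-w^1$ and take $\lambda=(\frac12,\frac12)$. On a yes-instance $g^*=0$, and no solution satisfies $h_\lambda(x)<g^*$.

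## 3 Bounds and the Ranking of Boxes

A *box* is a set $B=\{x:l'\le x\le u'\}\subseteq[l,u]$ with integer bounds. We write

$$P(B):=\{x\in B:Ax=b\},\qquad X(B):=P(B)\cap\mathbb Z^E,\qquad\beta(B):=\min_{x\in P(B)}g(x),$$

with $\beta(B)=\infty$ if $P(B)$ is empty. The number $\beta(B)$ is a lower bound for $g$ on $X(B)$, and it can be computed by linear programming.

**Lemma 3.1:**

*If $\beta(B)\le g^*$, then $X(B)$ meets $S(\lambda)$ for every multiplier $\lambda$.*

**Proof:**

Since $h_\lambda\le g$, the minimum of $h_\lambda$ over $P(B)$ is at most $g^*$. It is attained at a vertex, and the vertices are integer. □

**Lemma 3.2:**

*Let $P(B)\ne\emptyset$, and let all coordinates outside $N$ be constant on $P(B)$. Then minimizing $g$ over $X(B)$ reduces in polynomial time to polynomially many integer feasibility problems in $d(N)$ variables.*

**Proof:**

Among the columns of $A$ indexed by $N$ choose a maximal linearly independent set. By total unimodularity, each of the other $d(N)$ columns is an integer combination of the chosen ones. These relations form a basis of $Z(N)$.

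For a vertex $x^\circ$ of $P(B)$ we have $X(B)=(x^\circ+Z(N))\cap B$. Use the coefficients with respect to the basis as variables, and perform binary search on the integer value of $g$. □

The following lemma shows that a solution with room to move forces many residue classes into $S(\lambda)$. The rounding step in its proof is the lifting of modular flows from Tutte (1956).

**Lemma 3.3:**

*Let $s\ge1$ be an integer. Suppose that $y\in X(B)\cap S(\lambda)$ has distance at least $s$ from both bounds of $B$ in every coordinate of $N$. Then the solutions $x\in X(B)\cap S(\lambda)$ with $\|x-y\|_\infty\le s$ meet at least $\frac12(s+1)^{d(N)}$ residue classes modulo $s+1$.*

**Proof:**

A vector of $Z(N)$ whose components are all divisible by $s+1$ lies in $(s+1)Z(N)$. Hence $Z(N)$ meets exactly $(s+1)^{d(N)}$ residue classes.

Let $z\in Z(N)$. The polytope

$$\{v:Av=0,\ \lfloor z/(s+1)\rfloor\le v\le\lceil z/(s+1)\rceil\}$$

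contains $z/(s+1)$, so it contains an integer point $v$. The vector $z':=z-(s+1)v\in Z(N)$ is congruent to $z$ and satisfies $\|z'\|_\infty\le s$.

Both $y+z'$ and $y-z'$ belong to $X(B)$, and on one of them $h_\lambda$ is at most $h_\lambda(y)$. So for every $z\in Z(N)$, the class of $y+z$ or the class of $y-z$ is met. □

We now rank boxes instead of solutions. Each box is marked *open* or *final*. A *splitting rule* replaces an open box by marked boxes which partition its integer points.

**Box Ranking Algorithm for MO Problems**

**Input:** $A,b,l,u,w^1,\dots,w^Q$ and a splitting rule

**Output:** an optimal solution $x^*$ of (1.1)

(1) Let the list consist of the open box $[l,u]$, and set $UB:=\infty$.

(2) **If** the list is empty, or $UB\le\beta(B)$ for all boxes $B$ on the list, output $x^*$ and stop.

(3) *Select* a box $B$ with smallest $\beta(B)$ and remove it from the list.

(4) **If** $B$ is open, split it and add the new boxes $B'$ with $P(B')\neq\emptyset$ to the list.

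**Else** compute a minimizer $x$ of $g$ over $X(B)$ by Lemma 3.2. If $g(x)<UB$, set $x^*:=x$ and $UB:=g(x)$.

(5) Go to (2).

**Theorem 3.4:**

a) *When the algorithm stops, $x^*$ is optimal.*

b) *Every selected box $B$ satisfies $\beta(B)\le g^*$, and therefore meets $S(\lambda)$ for every $\lambda$.*

**Proof:**

Whenever Step (2) is reached, each $x\in X$ lies in a box on the list or satisfies $g(x)\ge UB$. This gives a).

If $UB=g^*$, a box is selected only when its bound is smaller than $UB$. If $UB>g^*$, an optimal solution lies in a box on the list, so the smallest bound on the list is at most $g^*$. Together with Lemma 3.1 this gives b). □

The list never has more than $|X|\le2^{\mathrm{poly}(L)}$ entries. Kept as a heap, it needs polynomial time per operation. It remains to choose the splitting rule so that few boxes are selected and the final ones are cheap to solve.

## 4 Solving Totally Unimodular MO Problems by Ranking

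With $\alpha$ from Theorem 2.1, set

$$s:=(m+1)^\alpha,\qquad r:=2ms,\qquad R:=2r. \tag{4.1}$$

The rule below branches on the variable which is most expensive to move far. A large move is considered only after large moves of all non-constant variables have become affordable.

**Window Rule**

**Input:** an open box $B$ with $P(B)\ne\emptyset$

(1) Compute the set $N$ of coordinates which are not constant on $P(B)$. If $N=\emptyset$, mark $B$ final and stop.

(2) Compute $\hat x\in P(B)$ with $g(\hat x)=\beta(B)$.

(3) For all $f\in N$ let

$$B_f^-:=B\cap\{x_f\le\lfloor\hat x_f\rfloor-r\},\qquad B_f^+:=B\cap\{x_f\ge\lfloor\hat x_f\rfloor+r+1\},$$

and let $\gamma_f:=\min\{\beta(B_f^-),\beta(B_f^+)\}$.

(4) Choose $e\in N$ with largest $\gamma_e$.

**Output:** the final boxes $B_e^-$ and $B_e^+$, and the $R$ open boxes $B\cap\{x_e=j\}$ for $\lfloor\hat x_e\rfloor-r<j\le\lfloor\hat x_e\rfloor+r$

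Fix a multiplier $\lambda$ for the analysis. Let $\kappa(B)$ be the number of residue classes modulo $R$ which meet $X(B)\cap S(\lambda)$.

**Lemma 4.1:**

*If one of the final boxes $B_e^-$, $B_e^+$ obtained from $B$ is selected, then $\kappa(B)\ge\frac12(s+1)^{d(N)}$.*

**Proof:**

By Theorem 3.4 we have $g(\hat x)\le g^*$ and $\gamma_e\le g^*$. The choice of $e$ gives $\gamma_f\le g^*$ for all $f\in N$. Hence for each $f\in N$ there is $p^f\in P(B)$ with $g(p^f)\le g^*$ and $|p^f_f-\hat x_f|\ge r$. Put

$$c:=\frac1{|N|}\sum_{f\in N}\frac{\hat x+p^f}{2}.$$

By convexity, $c\in P(B)$ and $g(c)\le g^*$.

In coordinate $f$, the point $(\hat x+p^f)/2$ has distance at least $r/2$ from both bounds of $B$. The other points in the average lie in $B$. So $c_f$ has distance at least $r/(2m)=s$ from both bounds.

Let $B'$ arise from $B$ by moving both bounds inward by $s$ in every coordinate of $N$. Then $c\in P(B')$, and Lemma 3.1 yields some $y\in X(B')\cap S(\lambda)$. By Lemma 3.3, the set $X(B)\cap S(\lambda)$ contains at least $\frac12(s+1)^{d(N)}$ different solutions within distance $s$ of $y$. Since $2s<R$, they are pairwise incongruent modulo $R$. □

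**Theorem 4.2:**

*Let $R=4m(m+1)^\alpha$. With the Window Rule, the Box Ranking Algorithm solves (1.1) deterministically in time $K_R^*\cdot\mathrm{poly}(L)$.*

**Proof:**

The open boxes form a tree. Its depth is at most $m$, because passing to an open child makes one more coordinate constant.

Consider two different open boxes of equal depth. They descend from different children of their last common ancestor. So some coordinate is fixed in them to two different values out of $R$ consecutive integers, and no residue class modulo $R$ meets both boxes. Summing over the depths gives

$$\sum_{B\text{ open}}\kappa(B)\le(m+1)\,K_R(\lambda). \tag{4.2}$$

We charge to each selected open box $B$ the work of splitting it and of solving its selected final children.

By Theorem 3.4, $\kappa(B)\ge1$. Splitting $B$ takes polynomial time, and so does solving $B$ in the case $N=\emptyset$. If $B_e^-$ or $B_e^+$ is selected, we apply Lemma 3.2 with the set $N$ belonging to $B$, together with Theorem 2.1 a). With $d=d(N)\le m$, Lemma 4.1 bounds the time by

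$$(d+1)^{\alpha d}\,\mathrm{poly}(L)\le s^d\,\mathrm{poly}(L)\le2\kappa(B)\,\mathrm{poly}(L).$$

By (4.2) the total time is $K_R(\lambda)\,\mathrm{poly}(L)$. The algorithm does not depend on $\lambda$, so we may take the multiplier which minimizes $K_R(\lambda)$. Correctness follows from Theorem 3.4 a). □

In particular, the running time is at most $K(\lambda)\,\mathrm{poly}(L)$ for all $\lambda$ at once, and it is polynomial in Example 1.1.

## 5 Solving MO Network Flow Problems with a Small Modulus

In this section $A$ is the incidence matrix of a directed graph, and $R=2^t$ with an arbitrary integer $t\ge1$.

We divide the range $\{l_e,\dots,u_e\}$ of each arc into *levels*. The values with $l_e+R\le x_e\le u_e-R$, if there are any, form the *middle level*. Every other value is a level by itself. An arc has at most $2R+1$ levels. A *cell* is a box obtained by choosing one level for each arc.

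**Level Rule**

Number the arcs $1,\dots,m$. Split an open box of depth $i-1$ according to the levels of arc $i$. The boxes of depth $m$, which are cells, are final. All others are open.

We have to count the cells which meet $S(\lambda)$. For this we need two facts about graphs, in which the orientation of the arcs is ignored. An arc set $H$ is *bridgeless* if each of its arcs lies on a cycle in $H$. An arc set is *even* if every node has even degree in it. An arc set $H$ has exactly $2^{d(H)}$ even subsets.

**Lemma 5.1:**

*Let $H$ be bridgeless.*

a) (Jaeger (1979)) *$H$ is the union of three even subsets.*

b) *$H$ can be partitioned into at most $3d(H)$ chains with the following property. On each chain, every $z\in Z(H)$ is an integer multiple of one fixed vector with entries $\pm1$.*

**Proof:**

Part a) is Jaeger's 8-flow theorem.

For b), consider a connected component of $H$. If it is a cycle, we take it as one chain. Otherwise we suppress the nodes of degree 2. This leaves $n'$ nodes of degree at least 3 and $m'\ge3n'/2$ edges. The paths represented by these edges are the chains. The cyclomatic number of the component is $m'-n'+1>m'/3$. The stated property is flow conservation at the suppressed nodes. □

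Given bounds $l'$ and $u'$, the *type* of a flow $y$ records for each arc $e$ whether $y_e=l'_e$ and whether $y_e=u'_e$. A *parity class* is a residue class modulo 2. The next lemma is the main step: below any cost bound, the number of types is polynomial in the number of parity classes.

**Lemma 5.2:**

*Let $b',l',u'$ be integer vectors, $h$ a linear function and $\gamma$ a real number. Suppose that*

$$Y:=\{y\in\mathbb Z^E:Ay=b',\ l'\le y\le u',\ h(y)\le\gamma\}$$

*meets exactly $p\ge1$ parity classes. Then the flows in $Y$ have at most $p^{10}$ different types.*

**Proof:**

For $y\in Y$ call an arc $e$ *free* if $l'_e<y_e<u'_e$. Let $H(y)$ be the set of arcs which lie on a cycle of free arcs. This set is bridgeless.

*The sets $H(y)$ are few and have small cyclomatic number.* Let $T\subseteq H(y)$ be even. Decompose $T$ into arc-disjoint cycles and send one unit around each of them. This gives a circulation $z\in\{0,\pm1\}^E$ with support $T$.

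Both $y+z$ and $y-z$ respect the bounds, and one of them satisfies the cost constraint. So $Y$ contains a flow whose parity differs from that of $y$ exactly on $T$. Different sets $T$ give different parity classes, and hence

$$2^{d(H(y))}\le p. \tag{5.1}$$

Now write $H(y)=T_1\cup T_2\cup T_3$ as in Lemma 5.1 a). The parity class of $y$ and the three classes obtained from $T_1,T_2,T_3$ determine $H(y)$. All four classes meet $Y$. So the family $\mathcal H:=\{H(y):y\in Y\}$ has at most $p^4$ members.

*Every flow differs from a representative only inside some member of $\mathcal H$.* Choose one representative in $Y$ for each of the $p$ parity classes. Let $x\in Y$, and let $x^\circ$ be its representative. Then $y:=(x+x^\circ)/2$ belongs to $Y$.

Each arc with $x_e\ne x^\circ_e$ is free for $y$. Since $x-x^\circ$ is a circulation, each such arc lies on a cycle of such arcs. Thus $x\in x^\circ+Z(H(y))$. Consequently $Y$ is covered by at most $p^5$ sets $x^\circ+Z(H)$ with $H\in\mathcal H$.

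*Each of these sets contains few types.* Fix $x^\circ$ and $H$, and let $x\in Y\cap(x^\circ+Z(H))$. Outside $H$, the flow $x$ agrees with $x^\circ$. On a chain of $H$ we have $x=x^\circ+\theta\sigma$, where $\sigma$ is the fixed sign vector of the chain.

The bounds on the arcs of this chain are equivalent to $\theta^-\le\theta\le\theta^+$ for two integers which do not depend on $x$. Either $\theta=\theta^-$, or $\theta=\theta^+$, or all arcs of the chain are free. In each case the type is determined on the chain. By Lemma 5.1 b) and (5.1), the number of types in the set is at most

$$3^{3d(H)}\le32^{d(H)}\le p^5.$$

Altogether there are at most $p^5\cdot p^5$ types. □

For a larger modulus the exponent comes down, because $t$ parity classes can be used as the binary digits of one class modulo $2^t$.

**Theorem 5.3:**

*Let $\lambda$ be a multiplier and $k:=K_R(\lambda)$.*

a) *At most $k^{1+10/t}$ cells meet $S(\lambda)$.*

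b) *If a cell meets $S(\lambda)$ and $N$ is the set of its arcs at the middle level, then $d(N)\le\log(2k)/t$.*

**Proof:**

a) Fix $x^\circ\in S(\lambda)$. It suffices to show that the flows of $S(\lambda)$ which are congruent to $x^\circ$ modulo $R$ lie in at most $k^{10/t}$ cells. These are the flows $x^\circ+Ry$ with $y$ in

$$Y:=\Big\{y\in\mathbb Z^E:Ay=0,\ \Big\lceil\frac{l-x^\circ}R\Big\rceil\le y\le\Big\lfloor\frac{u-x^\circ}R\Big\rfloor,\ h_\lambda(y)\le\frac{g^*-h_\lambda(x^\circ)}R\Big\}.$$

If $y_e$ equals a given one of its two bounds, the value $x^\circ_e+Ry_e$ is determined. If $y_e$ lies strictly between its bounds, this value belongs to the middle level. So the type of $y$ determines the cell of $x^\circ+Ry$. By Lemma 5.2 there are at most $p^{10}$ such cells, where $p$ is the number of parity classes which meet $Y$.

It remains to prove $p^t\le k$. Let $\Pi\subseteq Y$ contain one representative of each of these parity classes. For $y^0,\dots,y^{t-1}\in\Pi$ consider

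$$x^\circ+\sum_{j=0}^{t-1}2^jy^j=\frac1R\,x^\circ+\sum_{j=0}^{t-1}\frac{2^j}R\,(x^\circ+Ry^j).$$

This is an integer point and a convex combination of points of $S(\lambda)$. Hence it belongs to $S(\lambda)$.

If two sequences first differ at index $j$, the corresponding points are incongruent modulo $2^{j+1}$, and therefore modulo $R$. The $p^t$ sequences thus give $p^t$ different residue classes which meet $S(\lambda)$.

b) Apply Lemma 3.3 to a flow of $S(\lambda)$ in the cell, with $B=[l,u]$ and $s=R-1$. It gives $R^{d(N)}\le2k$. □

**Theorem 5.4:**

*Let $R=2^t$ and $k:=K_R^*$. With the Level Rule, the Box Ranking Algorithm solves MONF. It selects at most $k^{1+10/t}$ cells, and each of them requires polynomially many integer feasibility problems in at most $\log(2k)/t$ variables. All other work takes time $k^{1+10/t}\,\mathrm{poly}(L+R)$.*

**Proof:**

Choose $\lambda$ with $K_R(\lambda)=k$. By Theorem 3.4, every selected box contains a cell which meets $S(\lambda)$. Boxes of equal depth have no cell in common. By Theorem 5.3 a), at most $k^{1+10/t}$ boxes are selected at each of the $m+1$ depths. Each selected open box creates at most $2R+1$ new boxes.

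In a cell, all arcs which are not at the middle level are fixed. The claim on the number of variables therefore follows from Lemma 3.2 and Theorem 5.3 b). □

**Corollary 5.5:**

*Write $k=K_R^*$ for the modulus $R=2^t$ in use.*

a) *For every $t\ge1$, MONF can be solved deterministically in time*

$$k^{1+O(\log\log k/t)}\,\mathrm{poly}(L+R),$$

*and, with probability at least $1-2^{-L}$, in time*

$$k^{1+O(\log\log\log k/t)}\,\mathrm{poly}(L+R).$$

b) *For every fixed $\varepsilon>0$ there is a modulus $R=(\log(2m+2))^{O(1/\varepsilon)}$ for which the randomized algorithm takes time $k^{1+\varepsilon}\,\mathrm{poly}(L)$.*

c) *MONF can be solved in time polynomial in $K_2^*$ and $L$ if and only if the integer feasibility problem in $d$ variables can be solved in time $2^{O(d)}$ times a polynomial. This holds for deterministic algorithms and for randomized algorithms.*

**Proof:**

a) For $d\le\log(2k)/t$, the two bounds of Theorem 2.1 are at most

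$$(2k)^{\alpha\log(d+1)/t}\qquad\text{and}\qquad(2k)^{\alpha\log\log(2d+2)/t}.$$

Insert them into Theorem 5.4. At most $2^{\mathrm{poly}(L)}$ feasibility problems occur, so polynomially many repetitions of each randomized call make the total error probability at most $2^{-L}$.

b) We also have $d\le m$. Take $t:=\lceil(10+\alpha\log\log(2m+2))/\varepsilon\rceil$ in the same estimate.

c) One direction is Theorem 2.3. For the other, use the assumed algorithm in Theorem 5.4 with $t=1$. Each feasibility problem then takes time $2^{O(\log(2k))}\mathrm{poly}(L)=(2k)^{O(1)}\mathrm{poly}(L)$. □

To our knowledge it is open whether integer programming can be done in single exponential time. By part c), the randomized bound for $R=2$ cannot be made polynomial without settling that question.

## 6 Literature

Aissi, H., Bazgan, C. and Vanderpooten, D.: "Min-Max and Min-Max Regret Versions of Combinatorial Optimization Problems: A Survey", European Journal of Operational Research 197 (2009), 427-438.

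Bell, D.E.: "A Theorem Concerning the Integer Lattice", Studies in Applied Mathematics 56 (1977), 187-188.

Borst, S., Dadush, D., Huiberts, S. and Tiwari, S.: "On the Integrality Gap of Binary Integer Programs with Gaussian Data", Mathematical Programming 197 (2023).

Dadush, D., Eisenbrand, F. and Rothvoss, T.: "From Approximate to Exact Integer Programming", Proceedings of IPCO (2023).

Dey, S.S., Dubey, Y. and Molinaro, M.: "Branch-and-Bound Solves Random Binary IPs in Poly(n)-Time", Mathematical Programming 200 (2023).

Hamacher, H.W.: "A Note on K Best Network Flows", Annals of Operations Research 57 (1995), 65-72.

Hamacher, H.W. and Hüsselmann, C.: "Ranking Approach to Max-Ordering Combinatorial Optimization and Network Flows", Preprint 246, Fachbereich Mathematik, Universität Kaiserslautern (1993).

Jaeger, F.: "Flows and Generalized Coloring Theorems in Graphs", Journal of Combinatorial Theory B 26 (1979), 205-216.

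Kannan, R.: "Minkowski's Convex Body Theorem and Integer Programming", Mathematics of Operations Research 12 (1987), 415-440.

Könen, D., Schmidt, D. and Spisla, C.: "Finding All Minimum Cost Flows and a Faster Algorithm for the K Best Flow Problem", Discrete Applied Mathematics 321 (2022); arXiv:2105.10225.

Lenstra, H.W.: "Integer Programming with a Fixed Number of Variables", Mathematics of Operations Research 8 (1983), 538-548.

Reis, V. and Rothvoss, T.: "The Subspace Flatness Conjecture and Faster Integer Programming", Proceedings of FOCS (2023).

Schrijver, A.: "Theory of Linear and Integer Programming", Wiley, Chichester (1986).

Sedeño-Noda, A. and Espino-Martín, J.J.: "On the K Best Integer Network Flows", Computers & Operations Research 40 (2013), 616-626.

Tutte, W.T.: "A Class of Abelian Groups", Canadian Journal of Mathematics 8 (1956), 13-28.
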